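# Largest eigenvalues of large reflexive generalized inverse and Moore–Penrose inverse matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodnar and Parolya found the limiting spectral distributions of the Moore–Penrose inverse and of a reflexive generalized inverse of a singular sample covariance matrix. We sharpen their theorem to the scale of a single eigenvalue. For non-Gaussian data and a non-diagonal population covariance matrix satisfying an edge regularity condition, the largest eigenvalues of both inverses have Tracy–Widom fluctuations. They are asymptotically independent whenever the limiting population spectrum is not a point mass. The only assumption on the standardized noise is $t^4P(|x|>t)\to0$, and we show that it cannot be weakened. We also obtain the rate $n^{-1+\delta}$ for every spectral moment of the reflexive inverse.

## 1 Introduction

Consider a $p\times n$ data matrix $Y_n=\Sigma^{1/2}X_n$. Here $\Sigma$ is nonrandom and positive definite, and the entries of $X_n$ are independent copies of a real random variable $x$ with mean zero and variance one. The ratio $c=p/n$ tends to a limit in $(1,\infty)$, so the sample covariance matrix $S=n^{-1}Y_nY_n'$ is singular. Two substitutes for its inverse are:

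- the Moore–Penrose inverse $S^+$;
- the reflexive inverse $S^-=\Sigma^{-1/2}(n^{-1}X_nX_n')^+\Sigma^{-1/2}$.

Bodnar and Parolya [4, Theorem 1] showed that the spectral distributions of both matrices have deterministic limits. Their theorem gives no rate, does not locate individual eigenvalues, and treats the two matrices separately.

Much more is now known about $S^+$, which is a function of $S$. Its linear spectral statistics satisfy a central limit theorem [3], and its weighted moments have been computed and applied to shrinkage estimation [2, 5]. Under higher moment assumptions, the Tracy–Widom law for its largest eigenvalue follows from Fan and Johnstone [15] and Knowles and Yin [18]. Edge universality for $S$ has also been extended to dependent coordinates (see, e.g., [6]).

These results do not cover $S^-$, whose eigenvalues depend on the eigenvectors of $X_nX_n'$. For Gaussian data, $S^-$ is a multiplicative Haar model of the kind for which Ding and Ji [10] proved local laws. For other data it is a rational function of $X_n$ and $\Sigma$. Local laws for rational functions of random matrices are studied in [13], and edge universality for F-type matrices in [17], but we know of no edge universality result that applies to $S^-$.

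We prove the Tracy–Widom law for $S^-$ under a sharp tail condition and determine the joint limit of the two largest eigenvalues. Several of the techniques are borrowed. The self-consistent comparison is due to Knowles and Yin [18], and the comparison of smoothed eigenvalue counts to Erdős, Yau and Yin [14]. The tail condition and the separation of large entries go back to Lee and Yin [19] (see [11] for covariance matrices). Decorrelation through products of two resolvents was developed in [7, 8].

Section 2 contains the rate of convergence and the Tracy–Widom laws. Section 3 proves that the two edges are separated and fluctuate independently. Section 4 gives two examples, the second of which shows that the tail condition is sharp. Section 5 summarizes the results.

## 2 Asymptotic properties of the spectra of $S^+$ and $S^-$

We write $\lambda_1(M)$ for the largest eigenvalue of a symmetric matrix $M$, and $F^M$ for the empirical distribution of its eigenvalues. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$ and $H_n=F^\Sigma$. Let $P_n^\pm$ be the compactly supported laws of [4, Theorem 1] with parameters $c$ and $H_n$. Their Stieltjes transforms $m_\pm(z)$ satisfy
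$$
-zm_+=2-\frac1c+\int\frac{dH_n(\tau)}{z\tau c(zm_++1)-1},\qquad
-zm_-=1+\int\frac{dH_n(\tau)}{\tau cz^2m_-\big(1-\frac{c}{1-c-czm_-}\big)-1}. \tag{1}
$$

To solve these equations, put
$$
\psi(s)=\frac1n\sum_{i=1}^p\frac{s}{\sigma_i-s},\qquad x_+=c-1+\psi,\qquad x_-=\psi,
$$
$$
y_+=s+\frac{(c-1)s}{\psi},\qquad y_-=s+\frac{(c-1)s}{1+\psi},\qquad f_\pm=y_\pm\,(c-1-x_\pm).
$$
Then (1) takes the parametric form $1/z=f_\pm(s)$, $-c(1+zm_\pm)=x_\pm(s)$.

We consider $f_+$ on the interval $\{s<0:\psi(s)>1-c\}$ and $f_-$ on $\{0<s<\sigma_p:\psi(s)<c-1\}$. The functions $y_\pm$ are concave there, because a harmonic mean of positive affine functions is concave. Since $\psi$ is strictly convex, $f_\pm$ is strictly log-concave. It vanishes at both ends of its interval, so it has a unique maximizer $s_\pm$. Define
$$
\omega_\pm=f_\pm(s_\pm),\qquad r_\pm=\frac1{\omega_\pm},\qquad
b_\pm=\left(\frac{|f_\pm''(s_\pm)|}{2\,\omega_\pm^4\,\psi'(s_\pm)^2}\right)^{1/3},\qquad
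\zeta_\pm=\frac{n^{2/3}(\lambda_1(S^\pm)-r_\pm)}{b_\pm}.
$$
The moment series of $P_n^\pm$ in the variable $1/z$ continues analytically along $[0,\omega_\pm)$ and has infinite derivative at $\omega_\pm$. By Pringsheim's theorem, $r_\pm$ is the right endpoint of the support of $P_n^\pm$.

We use the following assumptions.

- **(A1)** The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and $H_n$ converges weakly to $H$.
- **(A2)** $t^4P(|x|>t)\to0$ as $t\to\infty$.
- **(A3)** $\liminf_n(\sigma_p-s_-)>0$.

Assumption (A2) is weaker than a finite fourth moment. Assumption (A3) is the analogue of El Karoui's regularity condition [12]. It holds if $\sigma_p\to\sigma_*$ and $\int(\tau-\sigma_*)^{-2}dH(\tau)=\infty$, for instance if $H$ has an atom at $\sigma_*$. Indeed, $f_\pm'(s_\pm)=0$ gives
$$
y_\pm'=y_\pm\psi'/(c-1-x_\pm)>0\quad\text{at }s_\pm. \tag{2}
$$
For the minus sign this implies $n^{-1}\sum_i s_-^2(\sigma_i-s_-)^{-2}\le1+c^2/(c-1)$, and Fatou's lemma applies.

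**Theorem 1.** *Assume (A1) and (A2), and let $F_1$ be the Tracy–Widom distribution function for real symmetric matrices.*

*(i) For every integer $k\ge1$ and every $\delta>0$,*
$$\int t^k\,dF^{S^-}(t)-\int t^k\,dP_n^-(t)=O_P(n^{-1+\delta}).$$

*(ii) For every real $t$, $P(\zeta_+\le t)\to F_1(t)$. If (A3) holds, then also $P(\zeta_-\le t)\to F_1(t)$.*

The proof occupies the rest of this section. From Section 2.3 on, (A3) is assumed in statements about the minus sign.

### 2.1 Notation and known results

Put $A=\Sigma^{-1}$, $X=X_n/\sqrt n$, $W=X'X$ and $\langle M\rangle=n^{-1}\operatorname{tr}M$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le n^\delta a$ w.o.p. for every $\delta>0$. Such bounds are uniform in deterministic parameters, including the real unit vectors $u,v$. We freely use the Hanson–Wright and matrix Bernstein inequalities, and concentration of measure on spheres and on $SO(p)$.

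**Smallest singular value** (Tikhomirov [22]). If $p/n\ge1+\delta$ and the i.i.d. entries satisfy $\sup_aP(|x-a|\le\delta)\le1-\delta$, then $s_{\min}(X)\ge\delta'$ with probability at least $1-e^{-\delta'n}$ for large $n$. Here $\delta'>0$ depends only on $\delta$.

In particular, $X$ has rank $n$ w.o.p. The nonzero eigenvalues of $S^\pm$ are then the reciprocals of the eigenvalues $\nu_1^\pm\le\dots\le\nu_n^\pm$ of
$$N^+=X'\Sigma X,\qquad N^-=W(X'AX)^{-1}W.$$

**Interpolation.** Given a level $L$, let $x^{(0)}$ have the law of $x$ conditioned on $|x|\le L$, and let $\varsigma^2$ be its variance. By (A2),
$$
\mathbb Ex^{(0)}=O(L^{-3}),\quad \varsigma=1+O(L^{-2}),\quad \mathbb E|x^{(0)}|^3=O(1),\quad \mathbb E|x^{(0)}|^4=O(\log L). \tag{3}
$$
Let $\hat X$ have i.i.d. entries distributed as $(x^{(0)}-\mathbb Ex^{(0)})/(\varsigma\sqrt n)$, with cumulants $\kappa_k$. Let $X^G$ be an independent matrix of independent $N(0,1/n)$ entries, and put $X(t)=\sqrt t\,\hat X+\sqrt{1-t}\,X^G$. For the levels $L\le\sqrt n$ used below,
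$$\|X(t)\|\prec1,\qquad 1/s_{\min}(X(t))=O(1)\ \text{ w.o.p.}, \tag{4}$$
and this remains true after deleting one or two rows.

Write $\partial=\partial/\partial X_{i\mu}$. The cumulant expansion [20, Proposition 3.1] gives
$$
\frac{d}{dt}\mathbb EF(X(t))=\sum_{i,\mu}\bigg[\sum_{k=3}^{k_0}\frac{\kappa_kt^{k/2-1}}{2(k-1)!}\,\mathbb E\,\partial^kF+O\Big(\mathbb E|\hat X_{11}|^{k_0+1}\,\mathbb E\sup|\partial^{k_0+1}F|\Big)\bigg]. \tag{5}
$$
The supremum is over changes of the $(i,\mu)$ entry of size $O(L/\sqrt n)$.

**Wishart matrices.** Let $Z$ be $n\times p$ with independent $N(0,1/n)$ entries. Let $B$ be a nonrandom symmetric $n\times n$ matrix with spectrum in a fixed compact subset of $(0,\infty)$. On $0<y<1/\|B\|$ put
$$q_B(y)=\langle(I-yB)^{-1}\rangle,\qquad f_B(y)=y(c-q_B(y)).$$
Then $f_B''\le-2\langle B\rangle$. Let $y_B$ be the maximizer of $f_B$, and set
$$
\omega_B=f_B(y_B),\qquad \beta=1-\frac{q_B(y_B)}c,\qquad \gamma_B=\frac{q_B'(y_B)}{\omega_B}\sqrt{\frac2{|f_B''(y_B)|}}.
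$$
Suppose that $y_B\|B\|\le1-\delta$. Then $\omega_B$ is a regular lower edge for $Z'B^{-1}Z$ in the sense of [15, 18]. In those papers the population matrix is $cB^{-1}$ and the Stieltjes variable is $-1/(cy)$. The following two facts hold uniformly in such $B$.

**(W1)** ([15, Theorems 2.9 and 2.11].) If $\nu$ is the smallest root of $\det(ZZ'-\nu B)=0$, then $(\gamma_Bn)^{2/3}(\omega_B-\nu)$ converges in law to $F_1$.

**(W2)** ([18, Theorem 3.14], with the square-root behaviour at a regular edge.) Let $w=E+i\eta$, where $E=\omega_B+O(n^{-2/3})$ and $n^{-3/4}\le\eta\le n^{-\delta}$. Put $R=(ZZ'-wB)^{-1}$ and
$$
\mathcal G=\begin{pmatrix}-wB&Z\\Z'&-I\end{pmatrix}^{-1}=\begin{pmatrix}R&RZ\\Z'R&Z'RZ-I\end{pmatrix},\qquad
\mathcal P=\begin{pmatrix}(c\beta)^{-1}(I-y_BB)^{-1}&0\\0&-\beta I\end{pmatrix}.
$$
Then
$$u'(\mathcal G-\mathcal P)v\prec\rho:=\sqrt\eta+(n\eta)^{-1}.$$

### 2.2 Proof of part (i)

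Put $T=\operatorname{tr}(W^{-1}X'AXW^{-1})^k-p\int t^kdP_n^-$.

Suppose first that $X$ is Gaussian, so that $(XX')^+$ is orthogonally invariant. Given its eigenvalues, $\operatorname{tr}(S^-)^k$ has variance $O_P(1)$. By the Weingarten expansion [9], its conditional mean is $p$ times the $k$th moment of the free multiplicative convolution $F^A\boxtimes F^{(XX')^+}$, up to $O_P(1)$. The moments of $F^{(XX')^+}$ are within $O_P(1/n)$ of their Marchenko–Pastur values [1]. The convolution with those values is $P_n^-$ [4]. Thus $T=O_P(1)$.

In general, take $L=\sqrt n$. With probability tending to one no entry of $X_n$ exceeds $L$. By (3) and (4), we can couple $X$ and $\hat X$ so that $\|X-\hat X\|\prec1/n$ on this event. It therefore suffices to treat $\hat X$. We replace $W$ by $W+n^{-10}I$, which changes $T$ negligibly.

Apply (5) with $k_0=3$ to $F=\varphi(n^{-\delta}T)$, where $\varphi$ is smooth and compactly supported. Each term of $\partial^jF$ is $O(n^{-\delta})$ times a product of $j$ entries of matrices of norm $O_\prec(1)$. By (4) with row $i$ deleted, this remains true when the $(i,\mu)$ entry is changed. The total remainder in (5) is thus $O_\prec(n^{-\delta})$.

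For $j=3$ the products have the form $M^{(1)}_{i\mu}M^{(2)}_{i\mu}M^{(3)}_{i\mu}$ or $M^{(1)}_{ii}M^{(2)}_{i\mu}M^{(3)}_{\mu\mu}$. Both sum over $i,\mu$ to $O_\prec(n)$, while $\kappa_3=O(n^{-3/2})$. Hence $\mathbb E\varphi(n^{-\delta}T)\to\varphi(0)$, which proves (i). $\square$

### 2.3 The largest eigenvalues for Gaussian data

If $X$ is Gaussian, then $X=UW^{1/2}$, where $U$ is a uniformly distributed orthonormal $n$-frame in $\mathbb R^p$, independent of $W$. We may write $W=ZZ'$ with $Z$ independent of $U$. Then
$$
N^\pm=W^{1/2}B_\pm^{-1}W^{1/2},\qquad B_+=(U'\Sigma U)^{-1},\qquad B_-=U'AU. \tag{6}
$$
To apply (W1) and (W2) conditionally on $U$, we need a quantitative form of the free compression formula (cf. [21, Lecture 14]).

**Lemma 1.** *Let $K$ be a nonrandom symmetric $p\times p$ matrix of bounded norm. For $s<\lambda_{\min}(K)$ put $m(s)=\langle(K-s)^{-1}\rangle$ and $h(s)=s+(c-1)/m(s)$. Suppose that $s$ is bounded, $s\le\lambda_{\min}(K)-\delta$ and $h'(s)\ge\delta$. Then, for a constant $\delta'>0$,*
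$$\lambda_{\min}(U'KU)\ge h(s)+\delta'\ \text{ w.o.p.},\qquad \langle(U'KU-h(s))^{-1}\rangle-m(s)\prec1/n.$$

*Proof.* The function $h$ is concave, and $h''$ is bounded near $s$. So there is $s_1\in(s,s+\delta/2)$ such that $h'\ge\delta/2$ on $(-\infty,s_1]$ and $h(s_1)\ge h(s)+4\delta'$.

A unit vector with $v'Kv\le h(s_1)-\delta'$ satisfies $v'(K-s_1)v\le(c-1)/m(s_1)-\delta'$. By Cauchy–Schwarz, the squared Gaussian width of the set of such vectors is at most $p-n-\delta'nm(s_1)$. Gordon's theorem [16] says that a uniformly random subspace of codimension $k$ misses a closed subset of the sphere of width at most $(1-\delta'')\sqrt k$, except with probability exponentially small in $k$. Hence $\lambda_{\min}(U'KU)\ge h(s)+3\delta'$ w.o.p.

Let $\chi\in[0,1]$ be a Lipschitz function of $\lambda_{\min}(U'KU)$ that equals $0$ below $h(s)+\delta'$ and $1$ above $h(s)+2\delta'$. For $y\in[s,h(s)]$ put
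$$\Gamma=U(U'KU-y)^{-1}U',\qquad Q=I-\Gamma(K-y),\qquad \bar m=\mathbb E\chi\langle\Gamma\rangle.$$
W.o.p., $\langle\Gamma\rangle$ agrees with an $O(n^{-1/2})$-Lipschitz function of $U$. Therefore $\langle\Gamma\rangle-\bar m\prec1/n$.

Under the rotation $U\mapsto e^{t\Omega}U$, with $\Omega=e_ie_j'-e_je_i'$, the derivative of $\Gamma$ is $Q\Omega\Gamma+\Gamma\Omega'Q'$. The derivative of $\chi\Gamma$ has mean zero, and that of $\chi$ vanishes w.o.p. Apply this identity to $e_j$ and sum over $j$. Since $Q\Gamma=0$ and $\operatorname{tr}Q=p-n$, we obtain
$$\mathbb E\chi\big[Q\operatorname{tr}\Gamma-(p-n)\Gamma+\Gamma Q\big]=O(n^{-D})\quad\text{for every }D.$$
With $\tilde s=y-(c-1)/\bar m$, this gives $(\mathbb E\chi\Gamma)(K-\tilde s)=I+O_\prec(1/n)$ in norm.

The matrix $\mathbb E\chi\Gamma$ is bounded and positive semidefinite, so $\lambda_{\min}(K)-\tilde s$ is bounded below by a positive constant. It follows that $\bar m-m(\tilde s)\prec1/n$ and $h(\tilde s)-y\prec1/n$. In particular $\tilde s\ne s_1$.

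Now $\tilde s$ is continuous in $y$, and $\tilde s<s_1$ at $y=s$. Hence $\tilde s<s_1$ throughout. At $y=h(s)$, the lower bound on $h'$ gives $\tilde s-s\prec1/n$. $\square$

Evaluating $f_\pm$ at a small fixed $|s|$ shows that $\omega_\pm$ is bounded below. Consequently $|s|$, $y_\pm$, $c-1-x_\pm$, $\psi'$, $|f_\pm''|$ and, by (2), $y_\pm'$ are all of order one near $s_\pm$.

We apply Lemma 1 twice:

- to $K=\Sigma$ at $s$, where $m=\psi(s)/s$ and $h=y_+(s)$;
- to $K=-A$ at $-1/s$, where $m=s(c+\psi(s))$ and $h=-1/y_-(s)$.

On a neighbourhood of $s_\pm$ of fixed size, this yields $y_\pm(s)\|B_\pm\|\le1-\delta$ w.o.p., and
$$q_{B_\pm}(y_\pm(s))-1-x_\pm(s)\prec1/n,\qquad f_{B_\pm}(y_\pm(s))-f_\pm(s)\prec1/n.$$
These differences have bounded derivatives of every order. By the Landau–Kolmogorov inequality, their first two derivatives are also $O_\prec(1/n)$. Put $\gamma_\pm=\psi'(s_\pm)\omega_\pm^{-1}\sqrt{2/|f_\pm''(s_\pm)|}$. The uniform concavity of $f_{B_\pm}$ gives
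$$
|y_{B_\pm}-y_\pm(s_\pm)|+|\omega_{B_\pm}-\omega_\pm|+|\gamma_{B_\pm}-\gamma_\pm|+|q_{B_\pm}(y_{B_\pm})-1-x_\pm(s_\pm)|\prec1/n. \tag{7}
$$
Since $b_\pm=\omega_\pm^{-2}\gamma_\pm^{-2/3}$, (W1) proves part (ii) for Gaussian data.

### 2.4 A local law at the edge

Fix a sufficiently small $\varepsilon\le10^{-3}$. From now on $L=n^{2/5}$ and $\Lambda=n^{-1/11}$. By (3),
$$\kappa_3=O(n^{-3/2}),\qquad \kappa_k\prec n^{-2-(k-4)/10}\quad(k\ge4). \tag{8}$$

We linearize $N^\pm$ by
$$\mathcal L=\begin{pmatrix}C&I_d\otimes X\\I_d\otimes X'&0\end{pmatrix}-wJ,$$
where $J$ is the projection onto the last $n$ coordinates. For the plus sign, $d=1$ and $C=-A$. For the minus sign, $d=2$ and
$$C=\begin{pmatrix}0&I\\I&-A\end{pmatrix},\qquad C^{-1}=\begin{pmatrix}A&I\\I&0\end{pmatrix}.$$
In the second case, eliminating $C$ leaves $-\begin{pmatrix}X'AX&W\\W&wI\end{pmatrix}$. In both cases the Schur complement on the last $n$ coordinates is therefore $N-w$, where $N=N^\pm$. The eliminated block is real, does not depend on $w$, and has nonrandom inertia when $X$ has rank $n$. Under (4),
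$$\mathcal L^{-1}=G_0+V(N-w)^{-1}V',\qquad \|G_0\|+\|V\|\prec1, \tag{9}$$
with $G_0$ and $V$ real and independent of $w$.

We work with $G=(\mathcal L-in^{-10})^{-1}$. It always has norm at most $n^{10}$, and it differs from $\mathcal L^{-1}$ by $O_\prec(n^{-8})$. Each row index $i$ and each column index $\mu$ of $X$ corresponds to $d$ coordinates. We write $G_{ij},G_{i\mu},G_{\mu\mu'}$ for the resulting $d\times d$ blocks, and $G_{uv}=u'Gv$.

**Lemma 2.** *There is a nonrandom real matrix $\Pi$ of bounded norm with the following property. Let $w=E+i\eta$, where $E=\omega_\pm+O(n^{-2/3})$, $\eta\in\{n^{-\alpha},2n^{-\alpha}\}$, and $\alpha\in(0,2/3+\varepsilon]$ is fixed. For $X=X(t)$, uniformly in $t\in[0,1]$,*
$$(G-\Pi)_{uv}\prec\rho+\Lambda,\qquad \operatorname{Im}G_{uv}\prec\rho,\qquad \|Gv\|^2\prec n^{1/3+4\varepsilon}.$$

*Proof. Step 1: the Gaussian case.* We show that $(G-\Pi)_{uv}\prec\rho$ at $t=0$. We may assume that $\Sigma$ is diagonal and ignore the regularization.

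Let $K$ be the lower right $dn\times dn$ block of $G$. Let $\hat M$ be the $d\times d$ matrix of normalized traces of its $n\times n$ blocks. Put $B=B_\pm$ and $R=(W-wB)^{-1}$. By (6), for the plus and minus signs respectively,
$$\hat M=\langle BR\rangle,\qquad \hat M=\begin{pmatrix}w\langle W^{-1}R\rangle&-\langle R\rangle\\-\langle R\rangle&\langle BR\rangle\end{pmatrix}.$$
Write $x_*=x_\pm(s_\pm)$ and $g=(1+x_*)/(c-1-x_*)$. By (W2) and (7),
$$\langle R\rangle=g+O_\prec(\rho),\qquad \langle BR\rangle=x_*/\omega_\pm+O_\prec(\rho).$$
The leading terms are real. Thus (9) and the identity $R^*BR=\eta^{-1}\operatorname{Im}R$ give $\|K\|_F+\|R\|_F\prec n\rho$.

Deleting a column of $Z$, or at most two rows of $X$, changes the respective inverses by matrices of bounded rank and norm $O_\prec(1/\eta)$. This preserves the Frobenius bounds and changes the normalized traces, including $\langle W^{-1}R\rangle$, by $O_\prec(\rho)$.

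Let $z_k$ be the columns of $Z$, and let a subscript $k$ on a matrix denote deletion of $z_k$. Then
$$\langle R\rangle=\frac1n\sum_{k=1}^pz_k'W^{-1}Rz_k=\frac1n\sum_{k=1}^p\frac{z_k'W_k^{-1}R_kz_k}{(1+z_k'W_k^{-1}z_k)(1+z_k'R_kz_k)}.$$
Each quadratic form equals the corresponding normalized trace up to $O_\prec(\rho)$. Also $\langle W^{-1}\rangle=(c-1)^{-1}+O_\prec(n^{-1/2})$, because $n/(W^{-1})_{\mu\mu}\sim\chi^2_{p-n+1}$. Hence $\langle W^{-1}R\rangle=g(1+g)/(c-1)+O_\prec(\rho)$. We have shown that $\hat M=M+O_\prec(\rho)$ for an explicit bounded real matrix $M$.

Let $C_i$ be the $d\times d$ block of $C$ belonging to $i$. For the plus sign, $C_i-M=1/s_+-1/\sigma_i$. For the minus sign,
$$\det(C_i-M)=\frac{\omega_-g(1+g)}{c-1}\Big(\frac1{\sigma_i}-\frac1{s_-}\Big).$$
Both are bounded away from zero, the second by (A3). Set $\Pi=(C-M\otimes I_p)^{-1}\oplus(M\otimes I_n)$.

Let $X_i\in\mathbb R^n$ be the $i$th row of $X$, and let $K^{(i)}$ be $K$ computed without this row. Schur's formula gives
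$$G_{ii}=\big(C_i-(I_d\otimes X_i)'K^{(i)}(I_d\otimes X_i)\big)^{-1}=\Pi_{ii}+O_\prec(\rho).$$
The same formula with two rows deleted gives $G_{ij}\prec\rho$ for $i\neq j$.

The laws of $K$ and $K^{(i)}$ are invariant under conjugation by $I_d\otimes O$ for $O\in O(n)$. Therefore $G_{\mu\mu'}-\delta_{\mu\mu'}\hat M\prec\|K\|_F/n\prec\rho$, and
$$G_{i\mu}=-G_{ii}(I_d\otimes X_i)'K^{(i)}(I_d\otimes e_\mu)\prec\|K^{(i)}\|_F/n\prec\rho.$$

Finally, multiplying the rows and columns of $X$ by independent random signs preserves its law. The contribution of the off-diagonal blocks to $G_{uv}$ then becomes a quadratic form in these signs whose coefficients have $\ell^2$ norm $O_\prec(\rho)$. It is therefore $O_\prec(\rho)$.

*Step 2: preliminary bounds.* For general $t$ we use induction on $\lceil\alpha/\varepsilon\rceil$. We first claim that
$$G_{uv}\prec n^\varepsilon,\qquad \operatorname{Im}G_{uv}\prec n^{2\varepsilon}\rho,\qquad \|Gv\|^2\prec n^{1/3+4\varepsilon}. \tag{10}$$
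For $\alpha\le\varepsilon$ this follows from $\|G\|\prec1/\eta$. Otherwise we use the lemma at $n^\varepsilon\eta$. By (9), up to the regularization error, $\eta\operatorname{Im}G_{vv}$ increases with $\eta$ and $|\partial_\eta G_{vv}|\le\eta^{-1}\operatorname{Im}G_{vv}$. With polarization, these facts give the first two bounds. The third follows from $\|Gv\|^2\prec1+\eta^{-1}\operatorname{Im}G_{vv}$.

By the resolvent expansion, the first bound in (10) survives a change of one entry by $O(n^{-1/10})$. For the functions used below, the remainder in (5) is thus smaller than any given power of $1/n$ when $k_0$ is large.

We apply (5) to $\Theta^{2q}$ for a real function $\Theta$ of $G$. Suppose that $\theta\in\{\Lambda,1\}$ and that, whenever $k=k_1+\dots+k_j\ge3$ with all $k_l\ge1$,
$$\kappa_k\sum_{i,\mu}\partial^{k_1}\Theta\cdots\partial^{k_j}\Theta\prec\theta^j. \tag{11}$$
Young's inequality then gives $\frac d{dt}\mathbb E\Theta^{2q}\le O(\mathbb E\Theta^{2q})+O_\prec(\theta^{2q})$. By Gronwall's and Markov's inequalities, a bound $\Theta\prec\theta_0$ at $t=0$ implies $\Theta\prec\theta_0+\theta$ for all $t$.

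We have $\partial^kG=(-1)^kk!\,G(\Delta G)^k$, where $\Delta=\partial\mathcal L$ exchanges the coordinates of $i$ with those of $\mu$ and annihilates all others. Let $a_i$ and $a_\mu$ be the norms of the blocks of $Gv$ at $i$ and $\mu$. By (10),
$$\sum_{i,\mu}\big(a_i^2+a_\mu^2+\|G_{i\mu}\|^2\big)\prec n^{4/3+4\varepsilon},\qquad \sum_ia_i+\sum_\mu a_\mu\prec n^{2/3+2\varepsilon}. \tag{12}$$

*Step 3: the bound on $G-\Pi$.* Let $\Theta$ be the real or imaginary part of $(G-\Pi)_{vv}$. Then $\partial\Theta=O(a_ia_\mu)$ and $\partial^k\Theta\prec n^{(k-1)\varepsilon}(a_i^2+a_\mu^2)$. By (8), (10) and (12), the left side of (11) is stochastically dominated by:

- $n^{(-1/10+2\varepsilon)k}\,n^{2/5-2/3+4\varepsilon}\le\Lambda^k$, if $k\ge4$;
- $n^{-1/6+6\varepsilon}\le\Lambda$, if $k=3$ and $j=1$;
- $n^{-3/2+2\varepsilon}\sum_{i,\mu}a_ia_\mu(a_i^2+a_\mu^2)\prec n^{-1/2+9\varepsilon}\le\Lambda^3$, if $k=3$ and $j\ge2$.

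So (11) holds with $\theta=\Lambda$. This proves the first assertion, and in particular $G_{uv}\prec1$.

*Step 4: the imaginary part.* If $\rho\ge\Lambda$, Step 3 suffices because $\Pi$ is real. Otherwise $(G-\Pi)_{uv}\prec\Lambda$. We verify (11) for $\Theta=\rho^{-1}\operatorname{Im}G_{vv}$ and $\theta=1$, using
$$\Big|\operatorname{Im}\prod_lz_l\Big|\le\sum_l|\operatorname{Im}z_l|\prod_{l'\ne l}|z_{l'}|. \tag{13}$$
This gives $\partial^k\Theta\prec n^{2\varepsilon}(a_i+a_\mu)$. Together with (8) and (12), it settles the case $k\ge4$ and the case $k=3$, $j\ge2$.

It remains to sum $\partial^3\Theta$. Each term of $\partial^3G_{vv}$ has four factors. If one of the two middle factors is an entry of $G_{i\mu}$, then three factors are controlled by (12). Two of them remain after (13) is applied, so the contribution is $O_\prec(n^{-1/6+6\varepsilon})$.

The other terms factorize. Suppressing the fixed labels inside the blocks, their sums have the form $\xi_1\xi_2$, where $\xi_1=\sum_iG_{vi}G_{ii}$ and $\xi_2=\sum_\mu G_{v\mu}G_{\mu\mu}$. Write $G_{ii}=\Pi_{ii}+O_\prec(\Lambda)$, and likewise for $\mu$. The vector $\sum_i\Pi_{ii}e_i$ is real, nonrandom and of norm $O(\sqrt n)$. Hence
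$$\xi_l\prec\sqrt n+\Lambda n^{2/3+2\varepsilon},\qquad \operatorname{Im}\xi_l\prec n^{2\varepsilon}\rho\,\big(\sqrt n+n\Lambda+n^{2/3+2\varepsilon}\big).$$
Thus $\kappa_3\rho^{-1}\operatorname{Im}(\xi_1\xi_2)\prec n^{1/6+4\varepsilon}\Lambda^2=n^{-1/66+4\varepsilon}\le1$. $\square$

### 2.5 Proof of part (ii)

Fix real $t_\pm$, and put $E_\pm=\omega_\pm-t_\pm(\gamma_\pm n)^{-2/3}$ and $\eta=n^{-2/3-\varepsilon}$. Then $\rho=O(n^{-1/3+\varepsilon})$. We omit the sign when an argument applies to both.

*A smooth eigenvalue count.* Let $\ell(w)=\operatorname{Im}\operatorname{tr}\log(\mathcal L-in^{-10})$, with the principal logarithm. The elimination leading to (9) is a real congruence of determinant one. Under (4) it gives
$$\ell(w)=\ell_0+\sum_j\arg(\nu_j-w)+O_\prec(n^{-8}),$$
where the constant $\ell_0$ is determined by the inertia of the eliminated block. Therefore
$$
\mathcal Y:=\frac{\ell_0+\ell(E+2i\eta)-2\ell(E+i\eta)}\pi=\sum_j\vartheta\Big(\frac{E-\nu_j}\eta\Big)+O_\prec(n^{-8}), \tag{14}
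$$
where $\vartheta(t)=\frac12+\frac1\pi(2\arctan t-\arctan\frac t2)$. This function is positive and increasing, $\vartheta(0)=1/2$, and $\vartheta(-t)=O(t^{-3})$ as $t\to\infty$.

If $\nu_1\le E$, the sum in (14) is at least $1/2$. If $\nu_1>E+\delta n^{-2/3}$, it is $O(n^{-\varepsilon}\delta^{-1})\,\eta\operatorname{Im}\operatorname{tr}(N-w)^{-1}$, where $w=E+i\eta$. For $X(t)$, Lemma 2 gives
$$\eta\operatorname{Im}\operatorname{tr}(N-w)^{-1}\prec n\eta\rho=O(1). \tag{15}$$
Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. For each $\delta>0$, with probability tending to one,
$$\mathbf 1\{\nu_1>E+\delta n^{-2/3}\}\le\varphi(\mathcal Y)\le\mathbf 1\{\nu_1>E\}. \tag{16}$$

*Comparison of $\hat X$ with $X^G$.* Apply (5) to $F=\varphi(\mathcal Y^+)\varphi(\mathcal Y^-)$, or to one factor alone. By Lemma 2 and (13),
$$\partial^k\ell=(-1)^{k-1}(k-1)!\operatorname{Im}\operatorname{tr}(G\Delta)^k\prec\rho.$$
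The terms of (5) with $k\ge4$ thus contribute $O_\prec(\rho)$. The terms with $k=3$ containing at least two differentiated copies of $\ell$ contribute $O_\prec(\sqrt n\rho^2)=o(1)$.

The remaining terms are bounded multiples of $\kappa_3\sum_{i,\mu}\operatorname{Im}\operatorname{tr}(G\Delta)^3$. Products of three entries of $G_{i\mu}$ contribute $o(1)$ by (12). In the other products we split the diagonal entries as in Step 4 and use $\|G\|\prec1/\eta$:
$$n^{-3/2}\sum_{i,\mu}G_{ii}G_{i\mu}G_{\mu\mu}\prec n^{-1/2}\big(1+\Lambda n^{1/6+2\varepsilon}+\Lambda^2/\eta\big)=O(n^{-1/66+\varepsilon}).$$
Hence $\mathbb EF(\hat X)-\mathbb EF(X^G)\to0$.

*The large entries.* Represent each entry of $X_n$ as $x^{(0)}+\iota\,(x^{(1)}-x^{(0)})$. Here $\iota$ is Bernoulli with parameter $P(|x|>L)$, $x^{(1)}$ has the law of $x$ given $|x|>L$, and the three variables are independent. By (3),
$$X=\varsigma(\hat X+D)+O(n^{-7/10})\ \text{ in norm},\qquad \varsigma=1+O(n^{-4/5}),$$
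where $|D_{i\mu}|\le\theta_{i\mu}:=3\iota_{i\mu}|x^{(1)}_{i\mu}|/\sqrt n$.

The $\theta_{i\mu}$ are i.i.d. and independent of $\hat X$. By (A2), $\mathbb E\theta_{i\mu}=O(n^{-17/10})$ and $\max\theta_{i\mu}=o_P(1)$. The probability that two nonzero ones share a row or a column is $O(n^3L^{-8})=o(1)$. So $\|D\|=o_P(1)$, and (4) gives
$$\nu_1(X)-\nu_1(\hat X+D)=o_P(n^{-2/3}).$$

Let $Q$ have the columns $\sqrt{\theta_{i\mu}}\,e_a$, where $(i,\mu)$ runs over the pairs with $\theta_{i\mu}>0$, and $a$ over the $2d$ coordinates of the pair. Adding $D$ to $\hat X$ adds $Q\Omega Q'$ to $\mathcal L$, where $\Omega$ is real symmetric and $\|\Omega\|\le1$. Put $\mathcal K=Q'GQ$, with $G=G(\hat X)$.

By Lemma 2 the entries of $G$ are bounded w.o.p. The diagonal $2d\times2d$ blocks of $\mathcal K$ are therefore uniformly $o_P(1)$. Given $\hat X$, the expected squared Frobenius norm of the rest of $\mathcal K$ is
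$$O\big(n^{-17/5}\,n^2\,\|G\|_F^2\big)\prec n^{-1/15+4\varepsilon}.$$
Thus $\|\mathcal K\|=o_P(1)$. Moreover, $\operatorname{Im}\mathcal K$ is positive semidefinite and
$$\operatorname{tr}\operatorname{Im}\mathcal K\prec\rho\sum_{i,\mu}\theta_{i\mu}=O_P(n^{-1/30+\varepsilon}).$$

Suppose that $\|\mathcal K\|\le1/2$. The change in $\ell$ is $\operatorname{Im}\operatorname{tr}\log(I+\Omega\mathcal K)$. This expression vanishes if $\mathcal K$ is replaced by $\operatorname{Re}\mathcal K$, so its modulus is at most $2\operatorname{tr}\operatorname{Im}\mathcal K$. By Woodbury's identity and $\eta G^*JG\le\operatorname{Im}G$, the change in $\eta\operatorname{tr}JG$ is at most $2\eta\|JGQ\|_F^2\le2\operatorname{tr}\operatorname{Im}\mathcal K$.

Hence $\mathcal Y$ and the left side of (15) change by $o_P(1)$, and (16) holds for $\hat X+D$ as well.

*Conclusion.* For the original matrix $X$ and every $\delta>0$, we have shown that
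$$
\begin{aligned}
P(\nu_1^\pm>E_\pm+\delta n^{-2/3}\text{ for both signs})-o(1)&\le\mathbb EF(X^G)\\
&\le P(\nu_1^\pm>E_\pm-\delta n^{-2/3}\text{ for both signs})+o(1).
\end{aligned} \tag{17}
$$
The same holds for one sign alone. In that case $\mathbb EF(X^G)\to F_1(t_\pm)$, by (16) and Section 2.3. Since $F_1$ is continuous and $\lambda_1(S^\pm)=1/\nu_1^\pm$, part (ii) follows. $\square$

## 3 Quantifying the difference between the edges of $S^+$ and $S^-$

If $\Sigma$ is a multiple of the identity, then $S^+=S^-$ and $\zeta_+=\zeta_-$. As soon as the limiting population spectrum has positive variance, the two fluctuations become independent, although both matrices are computed from the same sample.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $H$ is not a point mass. Then $\liminf_n(r_--r_+)>0$, and for all real $t_+,t_-$,*
$$P(\zeta_+\le t_+,\ \zeta_-\le t_-)\longrightarrow F_1(t_+)F_1(t_-).$$

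*Proof.* By (17) it suffices to treat Gaussian data. We use the representation (6).

*Step 1: $B_+$ and $B_-$ are not proportional.* Let $\tau\sim H$ and $\kappa=\lim n/p$. Put $a=\tau-\mathbb E\tau$, $b=\tau^{-1}-\mathbb E\tau^{-1}$ and $l=a\,\mathbb E\tau^{-1}+b\,\mathbb E\tau$.

The projection $UU'$ is asymptotically free from $(\Sigma,A)$ [9]. Compression by it multiplies the joint free cumulants of order $k$ by $\kappa^{k-1}$ [21, Theorem 14.10]. For $D=B_+^{-1}B_-=(U'\Sigma U)(U'AU)$, the moment–cumulant formula therefore gives, in probability,
$$\langle DD'\rangle-\langle D\rangle^2\to\kappa\operatorname{Var}(l+\kappa ab)+\kappa^2(1-\kappa)\,\mathbb Ea^2\,\mathbb Eb^2>0.$$
So there is a constant $\delta>0$ such that, with probability tending to one,
$$\inf_{\lambda\in\mathbb R}\langle(B_--\lambda B_+)^2\rangle\ge\delta. \tag{18}$$

Since $B_-\ge B_+$, we have $f_{B_+}(y)-f_{B_-}(y)\ge y^2\langle B_--B_+\rangle$ at $y=y_{B_-}$. By (18), the right side is bounded away from zero. With (7), this proves the first assertion.

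From now on we condition on a frame $U$ satisfying (18) and the conclusions of Section 2.3. Put $T_\pm=(I-y_{B_\pm}B_\pm)^{-1}\ge I$. The equation $f_{B_\pm}'(y_{B_\pm})=0$ reads $\langle T_\pm^2\rangle=c$. For $t\in[0,1]$, (18) gives
$$
1-\frac{t^2}c\langle T_+T_-\rangle\ge\frac{\langle(T_+-T_-)^2\rangle}{2c}\ge\frac{\langle(T_+^{-1}-T_-^{-1})^2\rangle}{2c}\ge\delta'>0. \tag{19}
$$

*Step 2: reduction to two resolvents.* By (W1) and (16), the conditional means of $\varphi(\mathcal Y^\pm)$ converge in probability to $F_1(t_\pm)$. It remains to show that their conditional covariance vanishes. We may replace $\mathcal Y^\pm$ by the sums in (14).

Let $Z_+=Z$ and $Z_-=tZ+\sqrt{1-t^2}\,Z^\circ$, where $Z^\circ$ is an independent copy of $Z$. Define $R_\pm,\mathcal G_\pm,\mathcal P_\pm$ as in (W2), from $Z_\pm$, $B_\pm$ and $w_\pm\in\{E_\pm+i\eta,E_\pm+2i\eta\}$. Let $J_1,J_2$ be the projections onto the two blocks. We use the Gaussian covariance identity
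$$\operatorname{Cov}(h_+(Z),h_-(Z))=\int_0^1\mathbb E\big\langle\nabla h_+(Z_+)'\,\nabla h_-(Z_-)\big\rangle\,dt$$
and the formula $\nabla\operatorname{Im}\log\det(ZZ'-wB)=2(\operatorname{Im}R)Z$. Since $\operatorname{Im}R_\pm\ge0$, Cauchy–Schwarz gives
$$\big|\langle Z_+'\operatorname{Im}R_+\operatorname{Im}R_-Z_-\rangle\big|\le\sqrt{I_1I_2},\qquad I_j:=\langle\operatorname{Im}\mathcal G_+\,J_j\operatorname{Im}\mathcal G_-\,J_j\rangle\ge0.$$
So it suffices to prove that $\mathbb EI_j\to0$ for $j=1,2$, uniformly in $t$.

*Step 3: a linear equation.* In the rest of the proof, $\lesssim$ allows a factor $n^{C_0\varepsilon}$ with an absolute constant $C_0$. By (W2), for bounded nonrandom $K$, we have w.o.p.
$$
\mathcal G_\pm^*\mathcal G_\pm\lesssim I+\eta^{-1}\operatorname{Im}\mathcal G_\pm,\qquad \|\mathcal G_\pm\|_F\lesssim n^{2/3},\qquad |\langle(\mathcal G_\pm-\mathcal P_\pm)K\rangle|\lesssim n^{-1/3}. \tag{20}
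$$
Exceptional events are negligible in expectations, since $\|\mathcal G_\pm\|=O((1+\|Z_\pm\|^2)/\eta)$.

Fix $j$ and put $\mathcal N=\mathcal G_+J_j\mathcal G_-$, where either resolvent may be replaced by its complex conjugate. Define
$$\mathcal S[M]=\langle J_2M\rangle J_1+\langle J_1M\rangle J_2,\qquad \Phi(K)=\langle\mathcal NK\rangle,$$
$$\Xi(K)=\Phi(K)-\big\langle\mathcal P_+(J_j+t\mathcal S[\mathcal N])\mathcal P_-K\big\rangle. \tag{21}$$

Let $\mathcal Z=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix}$. The definition of $\mathcal P_+$ gives $\mathcal G_+^{-1}=\mathcal P_+^{-1}+\mathcal Z+\mathcal S[\mathcal P_+]+\mathcal E$, where $\mathcal E$ is nonrandom and $\|\mathcal E\|=O(n^{-2/3})$. Hence
$$\Phi(K)=\langle\mathcal P_+J_j\mathcal G_-K\rangle-\big\langle(\mathcal Z+\mathcal S[\mathcal P_+]+\mathcal E)\mathcal NK\mathcal P_+\big\rangle.$$

Multiply by a smooth function $h$ of $(Z,Z^\circ)$ and integrate by parts in $Z$. For nonrandom $M$ we have $\mathbb E\,\mathcal ZM\mathcal Z=\mathcal S[M]+n^{-1}(J_1M'J_2+J_2M'J_1)$. The term $-\langle\mathcal Z\mathcal NK\mathcal P_+\rangle$ therefore becomes
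$$\langle\mathcal S[\mathcal G_+]\mathcal NK\mathcal P_+\rangle+t\langle\mathcal S[\mathcal N]\mathcal G_-K\mathcal P_+\rangle+O\big(n^{-2}\|\mathcal N\|_F(\|\mathcal G_+\|_F+\|\mathcal G_-\|_F)\big),$$
apart from a term containing $\nabla h$. With (20), this yields
$$
|\mathbb E\,h\,\Xi(K)|\lesssim\mathbb E\Big[|h|\big(n^{-1/3}(1+\Phi^*)+n^{-4/3}\|\mathcal N\|_F\big)+n^{-2}\|\mathcal N\|_F\|\nabla h\|_F\Big]. \tag{22}
$$
Here $\Phi^*$ is a sum of a fixed number of terms $|\Phi(\tilde K)|$ with bounded nonrandom $\tilde K$.

*Step 4: two applications of (22).* By (20), w.o.p. $|\Phi(K)|\lesssim n^{1/3}$, $\|\mathcal N\|_F\lesssim n^{4/3}$ and $\|\nabla\Phi(K)\|_F\lesssim n$. Taking $h=\overline{\Xi(K)}$ gives $\mathbb E|\Xi(K)|^2\lesssim\mathbb E|\Xi(K)|+n^{1/3}$. Thus $\mathbb E|\Xi(K)|\lesssim n^{1/6}$.

For $K=J_1,J_2$, (21) is a linear system for $\Phi(J_1)$ and $\Phi(J_2)$. Its coefficients are bounded, and its determinant is the left side of (19). Hence $\mathbb E|\Phi(K)|\lesssim n^{1/6}$ for these two matrices, and then by (21) for every bounded $K$. In particular $\mathbb EI_j\lesssim n^{1/6}$. The first bound in (20) now gives
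$$\mathbb E\|\mathcal N\|_F^2\lesssim n^{4/3}+n\eta^{-2}\,\mathbb EI_j\lesssim n^{5/2}.$$

Taking $h=1$ in (22), we obtain $|\mathbb E\,\Xi(K)|\lesssim n^{-1/6}+n^{-1/12}$. Solving the same system determines $\mathbb E\Phi(J_j)$ up to an error $\lesssim n^{-1/12}$. The matrices $\mathcal P_\pm$ are real, so the solution does not depend on which resolvents were conjugated. Since $I_j$ is a constant multiple of the alternating sum over the four choices of conjugation, the leading terms cancel. Thus $\mathbb EI_j\lesssim n^{-1/12}$, which tends to zero for small $\varepsilon$. $\square$

The continuous mapping theorem gives the fluctuations of the difference between the two spectral norms. This complements the comparison of Frobenius norms in [4, Theorem 2].

**Corollary 1.** *Under the assumptions of Theorem 2, let $\chi_+,\chi_-$ be independent with distribution function $F_1$. Then*
$$\sup_t\Big|P\Big(n^{2/3}\big(\|S^-\|-\|S^+\|-(r_--r_+)\big)\le t\Big)-P(b_-\chi_--b_+\chi_+\le t)\Big|\to0.$$

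## 4 Illustration and sharpness of the tail condition

Consider first the example of [4], in which $\Sigma$ has the eigenvalues $1,3,10$ in proportions $0.2,\,0.4,\,0.4$. Assumption (A3) holds because $H$ has an atom at $1$. For $c=2$, maximizing $f_\pm$ gives the following rounded values.

| | $s_\pm$ | $r_\pm$ | $b_\pm$ |
|---|---|---|---|
| $S^+$ | $-1.58$ | $1.71$ | $2.86$ |
| $S^-$ | $0.367$ | $2.52$ | $4.16$ |

The second example concerns heavy tails. When $\Sigma=I$, the largest eigenvalue of $S^-$ converges to its edge under a finite variance alone, by Tikhomirov's theorem [23]. One might therefore expect (A2) to be superfluous. For general $\Sigma$ it is needed even for this first-order convergence.

**Theorem 3.** *There are an integer $c>1$ and diagonal matrices $\Sigma$ of size $p=cn$, satisfying (A1) and (A3), with the following property. For every $x$ with mean zero and variance one, these statements are equivalent:*

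*(i) (A2) holds;*

*(ii) $\zeta_-$ converges in law to $F_1$;*

*(iii) $\lambda_1(S^-)-r_-\to0$ in probability.*

*Proof.* Let $a=1024$. Let the first $\lfloor p/a\rfloor$ diagonal entries of $A=\Sigma^{-1}$ equal $a$, and let the others equal $1$. Then (A1) and (A3) hold.

We have $\psi(s)\le2cs/(1-as)$ for $0<s<1/a$. Hence $f_-(c^{-1/2})\ge(1-o(1))\,c/2$ as $c\to\infty$, uniformly in $n$. Fix $c\ge64$, a power of $4$, so large that $r_-\le3/c$.

Theorem 1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (A2) fails. Then $16^jP(2^j<|x|\le2^{j+1})$ is bounded below along a subsequence, along which we take $p=4^j$.

Let $\mathbf x_\mu$ be the $\mu$th column of $X$, and let $Q$ project onto the orthogonal complement of the other columns. When $X$ has rank $n$, we have $XW^{-1}e_\mu=Q\mathbf x_\mu/\|Q\mathbf x_\mu\|^2$. For $i\le p/a$ it follows that
$$\lambda_1(S^-)\ge\big((N^-)^{-1}\big)_{\mu\mu}\ge a\,(Q\mathbf x_\mu)_i^2/\|\mathbf x_\mu\|^4. \tag{23}$$

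Consider the events
$$\mathcal A_{i\mu}=\{\sqrt c<|X_{i\mu}|\le2\sqrt c\},\qquad
\mathcal B_{i\mu}=\Big\{Q_{ii}\ge\tfrac34,\ \Big|\sum_{l\ne i}Q_{il}X_{l\mu}\Big|\le\tfrac{\sqrt c}4,\ \sum_{l\ne i}X_{l\mu}^2\le4c\Big\}.$$
They are independent. On their intersection, the right side of (23) is at least $a(c/4)/(8c)^2=4/c$.

Exchangeability of the rows gives $\mathbb E(1-Q_{ii})\le1/c$. By Markov's and Chebyshev's inequalities,
$$P(\mathcal B_{i\mu})\ge1-\frac4c-\frac{16}{cn}-\frac14\ge\frac12.$$

The number of pairs $(i,\mu)$ with $i\le p/a$ for which $\mathcal A_{i\mu}$ occurs is binomial. Its mean $m_n$ is bounded below along our subsequence. The number of pairs for which both events occur has mean at least $m_n/2$ and second moment at most $m_n+m_n^2$. It is therefore positive with probability at least $m_n/(4+4m_n)$.

Since $X$ has rank $n$ w.o.p., $P(\lambda_1(S^-)\ge r_-+1/c)$ does not tend to zero. So (iii) fails. $\square$

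## 5 Summary

The laws found by Bodnar and Parolya describe the two generalized inverses far more precisely than weak convergence indicates. Under (A1) and (A2), they give every spectral moment of the reflexive inverse up to $O_P(n^{-1+\delta})$. Under (A3) as well, their right endpoints locate both largest eigenvalues up to Tracy–Widom fluctuations of order $n^{-2/3}$, with explicit scales. Neither a diagonal population covariance matrix nor any matching of higher moments is required.

When the limiting population spectrum is not a point mass, the two endpoints are separated and the fluctuations are asymptotically independent. The tail condition is the weakest under which the edge results hold for all admissible $\Sigma$. Populations violating (A3), such as those with isolated very small eigenvalues, are not covered by the edge results for $S^-$.
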